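# Plenoptic Observers for Occluding Scenes and Free Camera Motion: Traps, an Inverse-Square Threshold and Almost-Everywhere Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies observers that reconstruct a Lambertian scene from ideal light-field video with known poses, correcting each point of the estimate from the current frame alone. We show that camera motion can defeat every such observer that is smooth, local, independent of world coordinates, and asymptotically convergent away from the lens of a stationary camera. In some scene, twelve poses repeated at small gain trap an open set of estimates in free space. We then give a discontinuous observer for all bounded piecewise smooth scenes, with any topology, occlusions and colouring. Under any periodic motion, almost every initial estimate that is seen in front of texture reaches the scene in finite time. The unconverged volume decays at an exponential rate independent of the scene, and the limit points cover almost all of the textured surface that is seen. Among line-of-sight observers whose speed is a function of the ranges of the estimate and the scene, traps are absent exactly when the speed falls no faster than the inverse square of the estimate's range.

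## I. Introduction

Scene reconstruction is the task of recovering the surfaces of an environment from images. A camera that inspects a building or scans an object must travel through the space being reconstructed, and in any one view most surfaces are hidden behind others. A convergence theory for reconstruction should allow for both facts.

A plenoptic camera records colour as a function of direction and of position on its lens. For a Lambertian scene, the derivatives of this light-field determine depth where there is texture [2], [3], and regions of constant colour are the obstacle to uniqueness [4]. Space carving [5] deals with occlusion by maintaining a model of the whole volume and comparing many views.

Observers instead make one correction per frame, commonly along the gradient of a cost [6]. Invariant observers for the depth map of a moving monocular camera are given in [7]. O'Brien, Trumpf, Ila and Mahony [1] introduced a plenoptic observer in which each point of the estimate slides along its line of sight, down the gradient of a photometric error. The points do not interact and store only their positions. The convergence theorem in [1] concerns convex scenes on which colour difference increases with distance, and estimates that start outside a ball containing the whole camera path. Its authors also report, from simulation, that varied viewpoints help and that motion compensates for missing texture. The thesis [8] develops a second observer, which converges pointwise in finite time and whose state is an implicit function on space. We know of no convergence theorem for memoryless point observers that allows occlusion and lets the camera move among the estimates.

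In this paper we show that, in this general setting, convergence is governed by the effect of the observer on the *volume* of a cloud of estimates. There are three results.

1. A local, invariant observer that smoothly contracts volume at even one free point, at least four aperture radii from the camera, can be trapped at small gain (Theorem 1). Asymptotic convergence forces such contraction. No choice of smooth local error function avoids this, including error functions without false minima.
2. An observer that dilates visible free space about the optical centre, and stops on the scene, converges almost everywhere in the region repeatedly seen in front of texture (Theorem 2). It needs no convexity, no monotone colouring and no confinement of the camera.
3. For line-of-sight observers driven by range, the boundary between these behaviours is an inverse-square law for the speed (Theorem 3).

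The use of positive divergence to prove almost-everywhere convergence is due to Rantzer [9]; see [10] for switched systems. Stabilisation by fast switching is classical [11], as is the role of a negative trace in vibrational control [12]. Our free-space test uses the near-to-far ordering of space carving [5]. The new steps are to realise the stabilising switching by a physical scene, for an arbitrary local observer, and to find an innovation whose expansion of volume survives occlusion.

As in [1], the camera is ideal, so one frame already determines range along suitable lines of sight, and infinite gain would place an estimate on the scene in one step. Our subject is incremental correction, where a new view can undo the work of earlier ones.

Section II sets up the model and Section III derives the observer. Section IV states the results, and Section V compares the two observers in a spherical room. The proofs are in the Appendix.

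## II. Problem Formulation

We write $B_\rho$ for the open ball of radius $\rho$ about the origin and $\operatorname{vol}$ for Lebesgue measure. Area means two-dimensional Hausdorff measure.

### A. Light-Field Cameras

We describe the camera by the rays entering its main lens. The conversion to lenslet and pixel coordinates is given in [1] and is not needed here.

A pose $X$ determines the optical centre $\mathbf x$, the unit principal axis $\nu$, and the aperture $Z$. The aperture is the closed disc of radius $A$ about $\mathbf x$ orthogonal to $\nu$. The concentric closed disc of radius $a\le A$ is $Z_a$.

A *ray* $(\zeta,\eta)$ is the half-line from $\zeta\in Z$ in a unit direction $\eta$ with $\eta\cdot\nu>0$. The camera measures a relatively open set of rays, which is fixed in camera coordinates and contains $(\mathbf x,\nu)$. Measured rays starting at $\mathbf x$ are *lines of sight*. The point $\mathbf x+r\eta$ has *range* $r$.

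### B. Scenes

The *environment* is a bounded, non-empty open set $\Sigma\subset\mathbb R^3$, and the *scene* is $\Omega=\partial\Sigma$. All scenes are piecewise smooth in the following sense: there is a closed set $\Omega_0\subset\Omega$ of zero area such that $\Omega$ is a $C^1$ surface near each point of $\Omega\setminus\Omega_0$. All poses satisfy $Z\subset\Sigma$.

The scene carries a colouring $\beta:\Omega\to[0,1]^3$, which may be any function. A point of $\Omega$ is *textured* if $\beta$ is constant on no neighbourhood of it. The textured points form a closed set.

### C. Projection Model

A ray first meets the scene at distance
$$\gamma(\zeta,\eta)=\min\{r>0:\zeta+r\eta\notin\Sigma\}.$$
Its recorded colour is the value of $\beta$ at this *first hit*. We abbreviate $\gamma(\mathbf x,\eta)$ to $\gamma(\eta)$, and write $L[\zeta,P]$ for the colour of the ray from $\zeta$ through $P$.

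A line of sight is *regular* if its first hit lies in $\Omega\setminus\Omega_0$ and it is not tangent to $\Omega$ there. It is *informative* if it is regular and its first hit is textured.

A video is a sequence of frames with known poses $X_1,X_2,\dots$. Let $S_k$ be the set of first hits of the informative lines of sight in frame $k$. Let $V_k$ be the union of the open segments from $\mathbf x_k$ to these hits. Then
$$S=\bigcup_k S_k,\qquad V=\bigcup_k V_k$$
are, respectively, the textured surface that is seen and the free space seen in front of it.

### D. Photometric Errors and Free Space

In aperture coordinates, the error function and the observer of [1] are
$$\epsilon(P)=\int_Z\|L[\zeta,P]-L[\mathbf x,P]\|^2\,d\zeta,\qquad v(\mathbf x+r\eta)=-(\partial_r\epsilon)\,\eta. \tag{1}$$
A true scene point may have a large error while it is hidden. We therefore use a test that takes visibility into account.

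Call a point $Y$ *$a$-consistent* if $L[\zeta,Y]$ is the same for all $\zeta\in Z_a$. For $P$ on a line of sight, define the truncated cone
$$K(P;a,s)=\{(1-t)\zeta+tP:\ \zeta\in Z_a,\ s\le t\le1\}.$$
Call $P$ *clear* if, for each $s\in(0,1)$ and all sufficiently small $a$, this cone contains no $a$-consistent point. Put
$$c(\eta)=\sup\{r:\ \mathbf x+r\eta\text{ is clear}\},\qquad \sup\emptyset=0. \tag{2}$$

For fixed $s$, the rays used in the test tend to the line of sight as $a\to0$. Hence $c(\eta)$ depends only on measured rays arbitrarily close to that line. Lemma 6 shows that $c\le\gamma$ always, that $c=\gamma$ on informative lines, and that $c=0$ on the other regular lines.

For smooth texture the test reduces to one sign. Parametrise rays by aperture position $w$ and slope $p$. On a regular line whose first hit has depth $z$, one has $\partial_pL=z\,\partial_wL$ [2], [3]. If $\partial_wL\ne0$, the point of depth $\hat z$ is clear exactly when $\langle\partial_pL-\hat z\,\partial_wL,\ \partial_wL\rangle>0$.

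## III. Observer Derivation

The scene is stationary, so the internal model is zero in world coordinates. An observer assigns a vector field $v_k$ to frame $k$, and each frame is used for a time $\tau>0$:
$$\dot{\hat P}=v_k(\hat P),\qquad (k-1)\tau\le t<k\tau .$$
We write $\hat P_k=\hat P(k\tau)$. Scaling the gain has the same effect as scaling $\tau$, so small $\tau$ means small gain per frame.

Consider a field $v=g\,\eta$ directed along the lines of sight. Its divergence is
$$\operatorname{div}v=r^{-2}\,\partial_r(r^2g)=\partial_rg+2g/r .$$
The term $2g/r$ is the spreading of neighbouring lines of sight. The term $\partial_r g$ is negative when estimates slow down as they approach the scene. We will choose the speed so that the sum is positive.

A *range law* is a positive $C^1$ function $g(r,c)$ on $\{0<r<c\}$. It defines the observer
$$v(\mathbf x+r\eta)=\begin{cases}g(r,c(\eta))\,\eta,&0<r<c(\eta),\\0,&\text{otherwise},\end{cases} \tag{3}$$
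with $v=0$ off the lines of sight. Within a frame this is a scalar equation on each line, stopped when $r$ reaches $c(\eta)$. Forward solutions therefore exist and are unique.

The proposed observer takes $g=\kappa r$ with gain $\kappa>0$. With $\lambda=e^{\kappa\tau}$, one frame updates the range by
$$r\longmapsto\min\{\lambda r,\ c(\eta)\}\qquad\text{if }r<c(\eta), \tag{4}$$
and leaves all other points fixed. The light-field decides only whether a point moves. The velocity of a moving point is $\kappa(\hat P-\mathbf x)$, whatever the scene.

## IV. Theoretical Results

We begin with the obstruction, which is not restricted to observers that move points along lines of sight.

**Definition 1.** An observer is *invariant* if its vector field, written in camera coordinates, depends only on the colours recorded in the current frame. It is *local* if, for a given pose, its restriction to any open ball depends only on the colours of the measured rays that meet that ball.

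The observers (1) and (3) are local and invariant. The same holds if (1) is modified by another loss function, a weighting of the aperture, or the use of the full spatial gradient.

**Definition 2.** A periodic sequence of poses *traps* an observer if there is a periodic solution, contained in $\Sigma$, that attracts a non-empty open set of initial estimates.

Such a solution stays at a positive distance from the scene.

**Theorem 1.** *Consider a local invariant observer. Suppose that, for some scene and some pose, its vector field $v$ is $C^1$ on an open set $W\subset\Sigma$ at distance at least $4A$ from $\mathbf x$, and that one of the following holds.*

*(i) $\operatorname{div}v<0$ at some point of $W$.*

*(ii) With the camera at rest, the solutions from a set of positive volume remain in $W$ for all $t\geq 0$, and their distance from $\Omega$ tends to zero.*

*Then there are a scene and twelve poses of the same camera whose cyclic repetition traps the observer for all sufficiently small $\tau$.*

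Near the trap, each of the twelve views supplies exactly the same data as the original view. The failure is therefore not due to poorer measurements.

We now turn to convergence. An estimate *lands* when it reaches $\Omega$. It is *updated* in frame $k$ if $\hat P_{k-1}\in V_k$. Let $n_k(\hat P_0)$ be the number of updates in the first $k$ frames, and let
$$\Sigma_k=\{\hat P_0\in\Sigma:\ \hat P_k\in\Sigma\}.$$

**Assumption 1.** Almost every point of $V$ belongs to infinitely many $V_k$.

This says that whatever is seen once is seen again. It holds for every periodic motion. Unlike the excitation assumption of [1], it does not involve the trajectory of the estimate.

**Theorem 2.** *Apply the observer (4), with any $\kappa,\tau>0$, to any scene and any sequence of poses, with initial estimates in $\Sigma$.*

*(a) No estimate leaves $\operatorname{cl}(\Sigma)$, and an estimate that has landed never moves again. For every $k$,*
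$$\int_{\Sigma_k}\lambda^{3n_k(\hat P_0)}\,d\hat P_0=\operatorname{vol}(\Sigma). \tag{5}$$
*Almost every estimate either lands or is updated only finitely often.*

*(b) Under Assumption 1, almost every estimate starting in $V$ lands on $S$ after finitely many frames. If the poses have period $m$, then*
$$\operatorname{vol}(V\cap\Sigma_{nm})\le\lambda^{-3n}\operatorname{vol}(V)\qquad\text{for all }n .$$

*(c) For a Borel set $E\subset\Omega$, the initial estimates that land in $E$ have positive volume if and only if $E\cap S$ has positive area.*

Part (c) makes the reconstruction dense. If a sequence of initial estimates is drawn independently and uniformly from $\Sigma$, then with probability one the landing points accumulate at almost every point of $S$.

Untextured regions are allowed, and an estimate in front of one waits for another view. If $\beta$ is nowhere locally constant, then $V_k$ is, up to a null set, all the free space visible in frame $k$. If the textured set has zero area, then $V$ is null and (b) is vacuous.

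The next result identifies the property of (4) that excludes traps.

**Theorem 3.** *Consider the observer (3) for a range law $g$.*

*(a) It is free of traps, for all scenes, cameras, $\tau>0$ and periodic sequences of poses, if and only if $r^2g(r,c)$ is non-decreasing in $r$ for every $c$.*

*(b) If $r^{-2}\partial_r(r^2g)\ge\omega>0$ whenever $0<r<c\le\operatorname{diam}\Sigma$, then Theorem 2(b) holds with $e^{\omega\tau}$ in place of $\lambda^3$.*

Thus part (b) applies to $g=r^{-\alpha}$ for $-1\le\alpha<2$, while for $\alpha>2$ there are traps. Every law whose speed tends to zero at the scene has traps. This includes $g=c-r$, which is proportional to the exact range error.

We add three remarks on Theorem 2.

*Confined cameras.* Suppose that all optical centres lie in $\operatorname{cl}(B_\rho)$ and that $\|\hat P_0\|>\rho$, as in [1]. A dilation of ratio $\ell\ge1$ about an optical centre multiplies $\|\hat P\|-\rho$ by at least $\ell$. Since $\Sigma$ is bounded, *every* such estimate lands or is updated only finitely often.

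*Range errors.* Let each frame use any Borel set of regular lines in place of the informative ones, with $c=0$ on the rest. On the lines used, allow any $c\in[\gamma,\gamma+\delta]$ such that the points with range in $[\gamma,c]$ lie outside $\Sigma$. The motion inside $\Sigma$ does not depend on these errors, so (5) and (b) still hold. After landing, an estimate can move only within one of these short segments. It therefore stays outside $\Sigma$ and within $\delta$ of the scene.

*Estimates inside obstacles.* If no recorded light passes near a point, the scene can be altered there, without changing the frame, so that it contains the point. A memoryless observer that leaves true scene points at rest therefore cannot move that point. This is why we start in $\Sigma$.

## V. Example

We analyse the kind of scene simulated in [1]. Let $\Sigma=B_1$ and $\beta(Q)=\tfrac12(Q+(1,1,1))$. This scene is convex, and colour difference is proportional to distance.

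Fix $0<\rho<r_0<1$. An *inward pose* has its optical centre at distance $r_0$ from the origin and faces the origin. Suppose the field of view is wide enough that, in such a pose, all rays meeting a fixed neighbourhood of $\operatorname{cl}(B_\rho)$ are measured.

**Proposition 4.** *For every sufficiently small $A$ there is a periodic sequence of inward poses with the following property. For all sufficiently small $\tau$, every solution of the gradient observer (1) starting in $\operatorname{cl}(B_\rho)$ converges to a single periodic solution within $O(\tau)$ of the origin.*

An entire initial surface thus collapses to the centre of the room, although it is always in view. This does not contradict [1], where estimates start outside a ball containing the camera path.

The collapse does not depend on instantaneous jumps between poses. Hold each pose for several frames and insert transit frames in which the velocity near $\operatorname{cl}(B_\rho)$ is bounded. If these occupy a fraction $f$ of the period $T$, inequality (8) below gains a term $O(fT)$. For small $T$ and $f$, the estimates still end within $O(T+f)$ of the origin.

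For the poses of Proposition 4, Theorem 2 shows that the observer (4) takes almost every point of $B_\rho$ to the scene.

The same room shows that Theorem 2 is sharp. Alternate two inward poses with centres $\pm\mathbf x$. For small $\tau$, the point $P^*=\frac{\lambda-1}{\lambda+1}\mathbf x$ lies in $B_{\rho/2}$ and is sent to $-P^*$ and back forever. Every estimate within $\lambda^{-k}\rho/2$ of $P^*$ survives $k$ updates. Hence exceptional estimates exist, and the decay factor $\lambda^{-3}$ per update cannot be improved.

## VI. Conclusion

A local invariant observer that approaches the scene smoothly and asymptotically, away from the lens, must contract volume. A moving camera can turn that contraction into a trap. Expanding volume and stopping on contact removes the traps, and gives almost-everywhere convergence in the region repeatedly seen in front of texture, whatever the topology and occlusions.

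The obstruction does not cover observers with additional memory or non-local image processing. The convergence theorem does not cover random image noise, or scenes textured only along curves. These cases are left open.

## Appendix: Proofs

### A. Cone Geometry

We first verify the properties of the test (2).

**Proposition 5.** *The regular lines of sight form an open set of full measure among the lines of sight. Let $(\mathbf x,\eta)$ be regular, with first hit $Q$. Then $Q$ has a neighbourhood $U$ such that every sufficiently nearby ray meets $\Omega\cap U$ exactly once. This intersection is the first hit of that ray and depends continuously on it.*

*Proof.* In a small cylinder $U$ about $Q$, the scene is a $C^1$ graph over the plane orthogonal to $\eta$. The implicit function theorem gives a unique, transversal, continuously varying intersection for nearby rays. The segment from $\mathbf x$ to a point of $U$ just before $Q$ is a compact subset of $\Sigma$, so the corresponding segments of nearby rays also lie in $\Sigma$. The intersection is therefore the first hit, and regularity is an open condition.

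Consider the radial projection of $\Omega$ onto the unit sphere about $\mathbf x$. A direction that is not regular is either the image of a point of $\Omega_0$ or a critical value of the projection on $\Omega\setminus\Omega_0$. The first set is null because the projection is Lipschitz. The second is null by Sard's theorem for $C^1$ maps between surfaces. ∎

**Lemma 6.** *On every line of sight, $c\le\gamma$. On an informative line, $c=\gamma$. On any other regular line, $c=0$.*

*Proof.* Let $P=\mathbf x+r\eta$, and let $Q$ be the first hit of this line.

Suppose that $r\ge\gamma$, and fix $0<s<\gamma/r$. The parameter $t$ of a point in the full cone $K(P;a,0)$ is proportional to its height above the aperture plane. For small $a$, the part with $t\le s$ lies in $\Sigma$. The compact set $K(P;a,0)\setminus\Sigma$ contains $Q$, so it has a point $Y$ of least height, and $Y\in K(P;a,s)$. For $\zeta\in Z_a$, the segment from $\zeta$ to $Y$ lies in the full cone, and all its other points are lower than $Y$. Thus $Y$ is the first hit of each of these rays, and is $a$-consistent. Hence $P$ is not clear, and $c\le\gamma$.

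Suppose next that the line is regular and $\beta$ is constant near $Q$. By Proposition 5, all nearby rays have the same colour. Every $P$ on the line is then itself $a$-consistent for small $a$, so $c=0$.

Finally, suppose that the line is informative and $r<\gamma$. Fix $s\in(0,1)$. Take $a$ so small that Proposition 5 applies to all rays from $Z_a$ through $K(P;a,s)$. A point $Y=(1-t)\zeta+tP$ of this cone can also be written as
$$Y=(1-t')\zeta'+t'Q,\qquad t'=\frac{tr}{\gamma}<t,\qquad \zeta'-\mathbf x=\frac{1-t}{1-t'}\,(\zeta-\mathbf x).$$
Here $\|\zeta'-\mathbf x\|<a$. So for every $Q'\in\Omega$ close enough to $Q$, the line through $Q'$ and $Y$ meets $Z_a$. By Proposition 5, the resulting ray has first hit $Q'$. Since $\beta$ is not constant near $Q$, the point $Y$ is not $a$-consistent. Hence $P$ is clear, and $c=\gamma$. ∎

### B. Point Trajectories

Fix a range law $g$, and let $F_k$ be the map $\hat P_{k-1}\mapsto\hat P_k$. Since $c\le\gamma$, a moving estimate stops no later than its first hit. A point of $\Omega$ on a line of sight has range at least $\gamma$, so it never moves.

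Let $N_k$ consist of $\mathbf x_k$ and the lines of sight of frame $k$ that are not regular. This is a null set. Off $N_k$, Proposition 5 and Lemma 6 show that $F_k$ is Borel, is the identity outside $V_k$, and maps $V_k$ into $V_k\cup S_k$.

Suppose that $P=\mathbf x_k+r\eta\in V_k$ does not land in frame $k$, and let $\phi(r)$ be its new range. Define
$$j_k(P)=\frac{\phi(r)^2\,g(\phi(r),\gamma)}{r^2\,g(r,\gamma)} . \tag{6}$$
Put $j_k=1$ at all other points, and let $J_k(\hat P_0)=\prod_{i=1}^kj_i(\hat P_{i-1})$.

**Proposition 7.** *For every measurable $f\ge0$ on $\Sigma$,*
$$\int_{\Sigma_k}f(\hat P_k)\,J_k\,d\hat P_0\le\int_\Sigma f, \tag{7}$$
*with equality when $g=\kappa r$. In particular, the initial estimates for which $\hat P_k$ lies in a given null subset of $\Sigma$ form a null set.*

*Proof.* Consider one frame, one informative line, and a Borel function $f$. The ranges that do not land form an interval $I$, possibly empty. On $I$, the flow of the scalar equation $\dot r=g(r,\gamma)$ satisfies
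$$\phi'(r)=g(\phi(r),\gamma)/g(r,\gamma)>0 .$$
Writing $f$ and $j_k$ as functions of range on this line,
$$\int_If(\phi(r))\,j_k(r)\,r^2\,dr=\int_{\phi(I)}f(s)\,s^2\,ds\le\int_0^\gamma f(s)\,s^2\,ds .$$
For $g=\kappa r$ we have $I=(0,\gamma/\lambda)$ and $\phi(I)=(0,\gamma)$, so equality holds.

Integrate over the informative directions and add the contribution of $\Sigma\setminus V_k$. This gives
$$\int_{\{P\in\Sigma:\,F_k(P)\in\Sigma\}}(f\circ F_k)\,j_k\le\int_\Sigma f,$$
again with equality for $g=\kappa r$. Since $j_k>0$, preimages of null subsets of $\Sigma$ are null. The formula therefore extends to Lebesgue measurable $f$, and compositions of the maps $F_k$ are measurable on the surviving estimates.

Now (7) follows by induction. Apply the case $k-1$ to the function equal to $(f\circ F_k)j_k$ where $F_k\in\Sigma$, and to zero elsewhere. The last assertion follows because $J_k>0$. ∎

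Occlusion boundaries contribute nothing to this calculation, because no estimate changes its line of sight during a frame.

### C. Limit Points

By Proposition 7 we may discard the null set of initial estimates for which $\hat P_{k-1}\in N_k\cap\Sigma$ for some $k$. Each remaining estimate moves only when it is updated, and can land only on $S$. If it starts in $V$, it stays in $V$ until it lands.

**Lemma 8.** *Suppose that, for every $k$, $j_k\ge\mu>1$ at all points of $V_k$ that do not land in frame $k$. Then almost every estimate lands or is updated only finitely often, and Theorem 2(b) holds with $\mu$ in place of $\lambda^3$.*

*Proof.* On $\Sigma_k$ we have $J_k\ge\mu^{n_k}$. Let $E$ be the set of initial estimates that never land and have $n_k\to\infty$. By (7),
$$\int_E\mu^{n_k}\le\operatorname{vol}(\Sigma)\qquad\text{for all }k .$$
Monotone convergence gives $\operatorname{vol}(E)=0$.

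Now consider an estimate that starts in $V$, never lands, and is not updated after frame $i$. Then $\hat P_i$ lies in $V$ but in no $V_k$ with $k>i$. Under Assumption 1 such positions form a null set. By Proposition 7, so do the corresponding initial estimates. Taking the union over $i$ proves that almost every estimate starting in $V$ lands.

If the poses have period $m$, an estimate in $V$ cannot stay still for a whole period, because its position belongs to one of $V_1,\dots,V_m$. Thus $n_{nm}\ge n$ almost everywhere on $V\cap\Sigma_{nm}$. Taking $f$ to be the indicator of $V$ in (7) gives
$$\mu^n\operatorname{vol}(V\cap\Sigma_{nm})\le\operatorname{vol}(V).\qquad∎$$

*Proof of Theorem 2.* The first sentence of (a) was shown at the start of Appendix B. For $g=\kappa r$, formula (6) gives $J_k=\lambda^{3n_k}$ on $\Sigma_k$. Equality in (7) with $f=1$ is (5). Lemma 8 gives the rest of (a), and (b).

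For (c), an estimate lands in $E$ during frame $k$ exactly when $\hat P_{k-1}$ belongs to
$$D_k=\{\mathbf x_k+t(Q-\mathbf x_k):\ Q\in E\cap S_k,\ \lambda^{-1}\le t<1\}.$$
If $\mathbf n$ denotes a unit normal to the scene, then
$$\operatorname{vol}(D_k)=\frac{1-\lambda^{-3}}{3}\int_{E\cap S_k}|(Q-\mathbf x_k)\cdot\mathbf n(Q)|\,dQ .$$
The integrand is positive by regularity. Apply the equality in (7), at time $k-1$, to the indicator of $D_k$. Since $1\le J_{k-1}\le\lambda^{3(k-1)}$, the corresponding initial estimates have volume between $\lambda^{-3(k-1)}\operatorname{vol}(D_k)$ and $\operatorname{vol}(D_k)$. This volume is positive exactly when $E\cap S_k$ has positive area. Summing over $k$ proves (c). ∎

### D. Construction of Traps

We need a standard averaging argument and a symmetric arrangement of twelve cones.

**Proposition 9.** *Let $v_1,\dots,v_m$ be $C^1$ near $\operatorname{cl}(B_\rho)$. Suppose that their mean $v^*$ satisfies $v^*(0)=0$ and $P\cdot v^*(P)\le-b\|P\|^2$ on $\operatorname{cl}(B_\rho)$, where $b>0$. Apply the fields cyclically, each for time $\tau$. For all small $\tau$, a periodic solution within $O(\tau)$ of the origin attracts every solution starting in $\operatorname{cl}(B_\rho)$.*

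*Proof.* Let $T=m\tau$. For small $T$ the period map $\Psi$ is defined on $\operatorname{cl}(B_\rho)$, and uniformly there
$$\Psi(P)=P+Tv^*(P)+O(T^2),\qquad D\Psi(P)=I+T\,Dv^*(P)+o(T).$$
Since $\|v^*(P)\|=O(\|P\|)$, there is a constant $M>0$ such that, for small $T$,
$$\|\Psi(P)\|\le(1-bT/2)\|P\|+MT^2 . \tag{8}$$
Put $\rho_T=4MT/b$. Then $\operatorname{cl}(B_{\rho_T})$ is invariant, and outside it $\|\Psi(P)\|\le(1-bT/4)\|P\|$. Every orbit therefore enters this ball.

The hypothesis implies $w\cdot Dv^*(0)w\le-b\|w\|^2$ for all $w$. On $\operatorname{cl}(B_{\rho_T})$ we have $D\Psi=I+T\,Dv^*(0)+o(T)$, which has norm at most $1-bT/2$ for small $T$. So $\Psi$ is a contraction of that ball, and its fixed point gives the periodic solution. ∎

Let $G$ be the group of twelve rotations obtained by permuting the coordinates cyclically and changing an even number of signs. Let $e=(1,1,3)/\sqrt{11}$.

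**Proposition 10.** *For every $3\times3$ matrix $M$,*
$$\sum_{R\in G}R=0,\qquad \frac1{12}\sum_{R\in G}RMR^{-1}=\frac{\operatorname{tr}M}{3}\,I .$$
*Let $C$ be a closed solid double cone with apex $0$, axis $\mathbb Re$ and half-angle less than $\arcsin(1/\sqrt{11})$. Then the twelve cones $RC$ meet pairwise only at $0$.*

*Proof.* Averaging over the sign changes annihilates vectors and off-diagonal matrix entries. Averaging over the cyclic permutations then equalises the diagonal.

The three non-trivial sign changes give $e\cdot Re=-9/11,\,-9/11,\,7/11$. The remaining eight non-identity rotations give $|e\cdot Re|\le(1+3+3)/11$. Any two of the twelve axes therefore make an angle of at least $\arccos(9/11)=2\arcsin(1/\sqrt{11})$. ∎

*Proof of Theorem 1.* We first show that (ii) implies (i). Suppose that (ii) holds and that $\operatorname{div}v\ge0$ on $W$. By Egorov's theorem, there is a set $E$ of positive volume whose solutions stay in $W$ and approach $\Omega$ uniformly along integer times. By Liouville's formula, the images of $E$ have volume at least $\operatorname{vol}(E)$. But for each $\delta>0$ they eventually lie in $\{P\in\Sigma:\operatorname{dist}(P,\Omega)<\delta\}$, and the volume of this set tends to zero with $\delta$. This is a contradiction.

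Now assume (i). Place the origin at a point of $W$ where the divergence is negative, and choose the axes so that $\mathbf x\in\mathbb Re$. Fix $d>0$ with $B_d\subset\Sigma$.

*The new scene.* Let $C$ be the double cone of Proposition 10, with half-angle
$$\arcsin\tfrac14<\alpha<\arcsin\tfrac1{\sqrt{11}} .$$
Choose $\alpha$ so that $\Omega\cap\partial C$ has zero area. This excludes only countably many values, because area on $\Omega$ is $\sigma$-finite. Let $B$ be an open ball about the origin containing $\operatorname{cl}(\Sigma)$, and put
$$\Sigma'=B\setminus\bigcup_{R\in G}R\,(C\setminus\Sigma).$$
The twelve removed sets are closed and pairwise disjoint, and they miss $B_d$. Hence $\Sigma'$ is open and $G$-invariant, and it coincides with $\Sigma$ on $C\cup B_d$.

The rotated copies of $(\Omega_0\cap C)\cup(\partial C\cap(\Omega\cup\partial B))$ form a closed set of zero area. Away from it, $\partial\Sigma'$ is locally a rotated copy of a smooth piece of $\Omega$, $\partial C$ or $\partial B$. So $\partial\Sigma'$ is piecewise smooth.

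Give each of its points of the form $RQ$, with $R\in G$ and $Q\in\Omega\cap C$, the colour $\beta(Q)$. Colour the rest black. This colouring is well defined and $G$-invariant.

*The twelve views.* Since $\|\mathbf x\|\ge4A$, the aperture lies within angle $\arcsin\frac14$ of the axis of $C$. In particular $Z\subset\Sigma'$. For small $\rho$, every ray from $Z$ that meets $B_\rho$ makes an angle of at most some fixed $\alpha'<\alpha$ with this axis. Such a ray passes within $\rho$ of the apex. After decreasing $\rho$, it therefore lies entirely in $C\cup B_d$, and so has the same first hit and colour in both scenes.

By locality, the original pose $X$ produces the same field $v$ on $B_\rho$ in the new scene. By symmetry, the pose $RX$ records the same frame as $X$. By invariance, its field on $B_\rho$ is $P\mapsto Rv(R^{-1}P)$.

*Averaging.* By Proposition 10, the mean $v^*$ of these twelve fields satisfies
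$$v^*(0)=0,\qquad Dv^*(0)=\tfrac13\operatorname{div}v(0)\,I .$$
The scalar is negative, so Proposition 9 applies on a small ball. For small $\tau$, the attracting periodic solution lies in $B_d\subset\Sigma'$. ∎

*Proof of Theorem 3.* Suppose that $r^2g$ is non-decreasing. Then $J_k\ge1$ by (6). If there were a trap of period $m$, Egorov's theorem would give a set $E$ of positive volume on which $\hat P_{nm}$ converges uniformly to a point of $\Sigma$. None of these estimates lands. Taking $f$ in (7) to be the indicator of any small ball about that point shows that $\operatorname{vol}(E)$ is at most the volume of that ball. This is impossible.

Conversely, suppose that $\partial_r(r^2g)<0$ at $(r_1,c_1)$. Put a camera with $A\le r_1/4$ at the centre of a spherical room of radius $c_1$, every point of which is textured. By Lemma 6, the field near $\mathbf x+r_1\nu$ is $g(r,c_1)\eta$. It is $C^1$ and has negative divergence at that point. Choosing $A<r_1/4$, Theorem 1 supplies a trap. This proves (a).

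Along a moving solution, $\frac{d}{dt}\log(r^2g)=r^{-2}\partial_r(r^2g)$. Under the hypothesis of (b), formula (6) therefore gives $j_k\ge e^{\omega\tau}$, and Lemma 8 applies. ∎

### E. The Gradient Observer in a Spherical Room

*Proof of Proposition 4.* Fix one inward pose. For $P=\mathbf x+r\eta$ near $\operatorname{cl}(B_\rho)$ and small $w\perp\nu$, let $H(w,P)$ be the first hit of the ray from $\mathbf x+w$ through $P$. This is a smooth function, because rays from inside a sphere cross it transversally.

The ray passes through $H(0,P)+(1-\gamma/r)w$, where $\gamma=\gamma(\eta)$. Let $\Pi_\eta$ be the projection along $\eta$ onto the tangent plane at $H(0,P)$. Then
$$H(w,P)-H(0,P)=(1-\gamma/r)\,\Pi_\eta w+O(\|w\|^2).$$
Substituting in (1) gives
$$\epsilon=A^4\left[q(\eta)\,(\gamma/r-1)^2+O(A)\right],\qquad q(\eta)=\tfrac14\int_{w\perp\nu,\ \|w\|\le1}\|\Pi_\eta w\|^2\,dw>0 .$$
By smoothness, the remainder is $O(A)$ in the $C^2$ norm with respect to $P$. Therefore
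$$\operatorname{div}v=-r^{-2}\partial_r(r^2\partial_r\epsilon)=-A^4\left[2q(\eta)\,\gamma^2r^{-4}+O(A)\right].$$
For each small $A$, there is thus a $b>0$ with $\operatorname{div}v\le-6b$ on $\operatorname{cl}(B_\rho)$.

Rotating the pose by $R\in SO(3)$ changes all recorded colours by a single isometry of colour space. The rotated pose therefore has the field $Rv(R^{-1}P)$. Let $\bar v$ be the average of these fields over $SO(3)$. It is radial, and its flux through each sphere about the origin equals that of $v$. The divergence theorem gives
$$P\cdot\bar v(P)\le-2b\|P\|^2\qquad\text{on }\operatorname{cl}(B_\rho).$$

Approximate $\bar v$ by the mean $v^*$ over a finite list of rotations, with repetitions allowed, so that $\|Dv^*-D\bar v\|\le b$ on this ball. Replace each listed rotation $R'$ by the twelve rotations $RR'$ with $R\in G$. This preserves the bound and makes $v^*(0)=0$. Then $\|v^*(P)-\bar v(P)\|\le b\|P\|$, so $P\cdot v^*(P)\le-b\|P\|^2$. Proposition 9 completes the proof. ∎
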